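# An Area Law for Strongly Convex Online Optimization with Continuous Switching Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose an online learner may travel a total distance of at most $S$ in $T$ rounds. Wang et al. (2021) showed that $\lambda$-strong convexity makes the regret decay exponentially in $S$, using step sizes tuned to $\lambda$ and $T$. We determine how far this guarantee can be improved. Let $G$ bound the gradients, and plot the logarithm of an algorithm's gain over the convex rate $T/S$ against $G/\lambda$. We prove that the area under this curve is essentially at most $S$, and that gradient descent attains essentially every monotone curve of smaller area. The leading constant is sharp.

It follows that no algorithm adapts to unknown curvature. Without knowing $\lambda$, exactly a $(1+o(1))/\ln\min\{S,\ln T\}$ fraction of the exponent $\lambda S/G$ can be retained. For known $\lambda$, we obtain the exact exponent in one dimension, and for isotropic quadratic losses in every dimension. Without knowing $T$, any sublinear regret bound requires $\Omega(\log T)$ movement, the same order that suffices for logarithmic regret.

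## 1 Introduction

In online convex optimization (OCO), a player repeatedly picks a point $\mathbf w_t$ in a convex set $\mathcal D\subseteq\mathbb R^d$, then sees a convex loss $f_t$ and pays $f_t(\mathbf w_t)$. Her regret after $T$ rounds is
$$\sum_{t=1}^T f_t(\mathbf w_t)-\min_{\mathbf w\in\mathcal D}\sum_{t=1}^T f_t(\mathbf w).$$
To model systems in which large changes cost more than small ones, Wang, Wan, Yang and Zhang (2021) added the *continuous switching constraint*
$$\sum_{t=2}^T\|\mathbf w_t-\mathbf w_{t-1}\|\le S. \tag{1}$$
On a ball of diameter $D$ with gradients bounded by $G$, they proved that the minimax regret is $\Theta(GD^2T/S)$ for $D\le S\le D\sqrt T$. For $\lambda$-strongly convex losses they gave an upper bound of order $T\exp(-\lambda S/(2G))+\log T$, but no lower bound.

One may hope to improve the latter result by enlarging the exponent, or by removing the need to know $\lambda$ or $T$. Without constraint (1), neither piece of knowledge affects the order of the regret (Bartlett et al., 2007). We show that both matter under (1), and that a single adversary limits all three improvements.

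It is convenient to measure curvature by the length $\kappa=G/\lambda$. Let $R(\kappa)$ be the worst-case regret of a fixed algorithm on $(G/\kappa)$-strongly convex losses, and write $\ln_+=\max\{\ln,0\}$. Informally, our main theorems say that a nondecreasing profile $R(\cdot)$ is attainable if and only if
$$\int \ln_+\!\left(\frac{GD^2T/S}{R(\kappa)}\right)d\kappa\ \le\ S. \tag{2}$$
A player who knows $\kappa$ can spend this area on a rectangle of width $\kappa$ and height $S/\kappa$. To match her for every $\kappa$ at once, one would need the whole area under the hyperbola $S/\kappa$, which is larger by an unbounded factor.

The adversary behind (2) maintains a reference point that always moves directly away from the player. If the point leaves a small ball, the regret is large. If it stays inside, the player must have traveled about as far as the point did. The adversary starts with highly curved losses and gradually flattens them. A player who promises small regret at every curvature must therefore pay for each promise in turn.

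## 2 Related Work

We discuss three lines of work and identify the closest results.

### 2.1 Classical and Universal OCO

Online gradient descent (OGD) has regret $O(\sqrt T)$ on convex losses (Zinkevich, 2003) and $O(\log T)$ on strongly convex losses (Hazan et al., 2007). Both rates are optimal (Abernethy et al., 2008). Bartlett et al. (2007) obtain both rates from the observed curvature, and our algorithm is their method with a different rule for adding regularization. Universal algorithms do not even observe the curvature (van Erven and Koolen, 2016; Wang et al., 2019). Charikar et al. (2026) show that one algorithm can be optimal, up to constants, for every sequence of cumulative curvatures. Regret frontiers and prices of adaptivity for other problem parameters are studied by Koolen (2013) and Carmon and Hinder (2024).

### 2.2 Switching-constrained OCO

A budget on the *number* of switches is studied by Altschuler and Talwar (2018), Chen et al. (2020), and Sherman and Koren (2021). The last paper treats strongly convex losses, with bounds that decay polynomially in the budget. Those strongly convex lower bounds do not apply to (1), which allows a small move in every round.

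### 2.3 OCO with Norm Switching Costs

Simchowitz (2020) proves a polynomial trade-off between regret and movement for exp-concave losses. Patel (2026) studies dynamic regret under (1).

The closest lower bound is due to Li and Zhang (2026). For $\mathcal D=[-1,1]$, $\lambda=1$ and $G=2$, their Theorem 3 shows that regret plus $\mu$ times the movement can be forced to reach $\frac{1+\mu}{36}\log(1+\frac{T}{1+\mu})$. Optimizing over $\mu$ gives a lower bound of order $Te^{-36S}$ under (1), so exponential decay at some rate is implicit in their work. For the same instance, the upper bound of Wang et al. (2021) decays as $e^{-S/4}$. We show that the correct rate is $e^{-S}$. We know of no earlier result on the price of unknown curvature or an unknown horizon under (1).

## 3 Main Results

We work under the assumptions of Wang et al. (2021).

**Definition 1.** A differentiable function $f$ is $\lambda$-strongly convex on $\mathcal D$ if $f-\frac\lambda2\|\cdot\|^2$ is convex on $\mathcal D$.

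**Assumption 1.** $\mathcal D=\{\mathbf w\in\mathbb R^d:\|\mathbf w\|\le D/2\}$, where $d\ge1$.

**Assumption 2.** Every loss is convex and differentiable, with $\|\nabla f_t\|\le G$ on $\mathcal D$.

These assumptions force $\lambda D\le 2G$. For $\kappa\in[D/2,\infty]$, let $\mathcal F_\kappa$ be the set of admissible losses that are $(G/\kappa)$-strongly convex. The classes grow with $\kappa$.

**Definition 2.** An algorithm is *$S$-feasible* if it satisfies (1) on every sequence from $\mathcal F_\infty$. Its *profile* $R(\kappa)$ is the supremum of its regret over sequences from $\mathcal F_\kappa$. We write $\bar R(\kappa)=\max\{R(\kappa),GD\}$.

For a randomized algorithm, the sequence is fixed in advance, and both regret and movement are taken in expectation. Replacing each action by its mean gives a deterministic algorithm and, by Jensen's inequality, increases neither quantity. It therefore suffices to prove our lower bounds for deterministic players.

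We also consider the *isotropic game*, in which all losses must have the form $\frac a2\|\mathbf w\|^2+\mathbf m^\top\mathbf w+\text{const}$. Our adversary uses only such losses, so the lower bounds hold in both games. For the upper bounds, put
$$b=\begin{cases}D/2,&\text{if $d=1$ or the game is isotropic},\\ 0,&\text{otherwise.}\end{cases}$$

### 3.1 Lower Bound

Fix $\epsilon\in(0,1/2]$ and set
$$\theta=1-\epsilon,\qquad \rho=\theta\epsilon D,\qquad \kappa_0=(\tfrac12+\epsilon)D.$$

> **Algorithm 1: The fleeing adversary**
>
> **Input:** $A_0>0$ and finite numbers $\kappa_1\le\kappa_2\le\cdots$ with $\kappa_1\ge\kappa_0$.
>
> Set $\mathbf x_1=\mathbf 0$. For $t=1,2,\dots$:
> 1. Set $\lambda_t=G/\kappa_t$ and $A_t=A_{t-1}+\lambda_t/\theta$.
> 2. Given $\mathbf w_t$, choose a unit vector $\mathbf e_t$ with $\mathbf w_t-\mathbf x_t=\|\mathbf w_t-\mathbf x_t\|\,\mathbf e_t$.
> 3. Play $f_t(\mathbf w)=\frac{\lambda_t}2\|\mathbf w\|^2+\mathbf m_t^\top\mathbf w$, where $\mathbf m_t=(G-\lambda_tD/2)\mathbf e_t$.
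> 4. Set $\mathbf x_{t+1}=(A_{t-1}\mathbf x_t-\mathbf m_t)/A_t$.
> 5. If $\|\mathbf x_{t+1}\|\ge\rho$, declare an *escape* and stop.

Note that $f_t\in\mathcal F_{\kappa_t}$. The reference point $\mathbf x_t$ is the unconstrained minimizer of the past losses, shrunk toward the origin. Punishing deviations from such a point is familiar from minimax analyses of quadratic games (Takimoto and Warmuth, 2000; Abernethy et al., 2008). Here the same choice of $\mathbf e_t$ also forces the player to move.

**Lemma 1.** If no escape occurs in rounds $1,\dots,T$, then
$$\sum_{t=2}^T\|\mathbf w_t-\mathbf w_{t-1}\|\ge\sum_{t=1}^T\frac{\lambda_t(\kappa_t-\kappa_0)}{A_t}-D.$$

**Lemma 2.** If an escape occurs in round $n$, then the regret after round $n$ is at least $\epsilon^4D^2A_n/4$. The sequence can be extended within $\mathcal F_{\kappa_n}$ to any length so that this bound still holds.

We raise $\kappa_t$ as quickly as we can while an escape would still violate the player's guarantee. This gives the area law.

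**Theorem 1.** For every $S$-feasible algorithm and every $\epsilon\in(0,1/2]$,
$$\int_{(1/2+\epsilon)D}^{\infty}\ln_+\!\left(\frac{\epsilon^4\,GD^2T}{5(S+2D)\,\bar R(\kappa)}\right)d\kappa\ \le\ \frac{S+2D}{1-\epsilon}.$$

**Remark.** Finiteness of the integral alone gives $\bar R(\infty)\ge GD^2T/(80(S+2D))$. This recovers the $\Omega(T/S)$ bound of Wang et al. (2021) for convex losses.

### 3.2 Upper Bounds

Let $S>0$, and let $U:[0,\infty]\to(0,\infty]$ be a nondecreasing target profile. The player runs OGD and adds regularization only when a flatter loss relaxes her target.

> **Algorithm 2: OGD with a target profile**
>
> Set $B=GT/(\epsilon S)$, $\alpha(\kappa)=\min\{U(\kappa)/D^2,B\}$, $A_0=0$ and $\mathbf w_1=\mathbf 0$. For $t=1,\dots,T$:
> 1. Play $\mathbf w_t$ and observe $f_t$.
> 2. Let $\kappa_t$ be the least $\kappa\in[\kappa_{t-1},\infty]$ with $f_t\in\mathcal F_\kappa$, and put $\lambda_t=G/\kappa_t$.
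> 3. Set $A_t=\max\{A_{t-1},\alpha(\kappa_t)\}+\lambda_t$.
> 4. Let $\mathbf w_{t+1}$ be the projection of $\mathbf w_t-\nabla f_t(\mathbf w_t)/A_t$ onto $\mathcal D$.

**Theorem 2.** Let $\epsilon\in(0,1/2]$. Suppose that $U\ge 2Gb/\epsilon$ and
$$\int_b^\infty\ln_+\!\left(\frac{GD^2T}{\epsilon S\,U(\kappa)}\right)d\kappa\le(1-\epsilon)S-b. \tag{3}$$
Then Algorithm 2 is $S$-feasible, and for all $\kappa\in[\kappa_0,\infty]$,
$$R(\kappa)\le\frac12\min\left\{U(\kappa),\frac{GD^2T}{\epsilon S}\right\}+\frac G2\min\{\kappa(1+\ln T),\,S\}.$$
If (3) holds with $0$ in place of $b$, then OGD with step sizes fixed in advance is $S$-feasible and satisfies the same bound for $\kappa\ge D$, with the last term replaced by $G(S+D)/2$.

### 3.3 Known and Unknown Curvature

From now on $G$ and $D$ are fixed. We first apply the two theorems to a single class.

**Corollary 1 (known curvature).** Fix $\kappa\in(D/2,\infty)$, and let $R^*$ be the infimum of $\bar R(\kappa)$ over $S$-feasible algorithms. There are $c,C>0$, depending only on $G,D,\kappa$, such that for all $S\ge0$ and $T\ge2$,
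$$\frac{c\,T}{(1+S)^5}\exp\left(-\frac S{\kappa-D/2}\right)\le R^*\le C\left[T\exp\left(-\frac S{\kappa-b}\right)+\ln T\right].$$

**Remark.** When $b=D/2$ the exponents coincide, and the least budget that permits $O(\log T)$ regret is $(1+o(1))(G/\lambda-D/2)\ln T$. For general losses with $d\ge2$, the exponents differ by the factor $1-\lambda D/(2G)$.

Next we characterize the polynomial rates that one algorithm can attain simultaneously. This result is exact in every dimension.

**Corollary 2 (the frontier).** Let $T\to\infty$ with $S=T^{o(1)}$ and $S/\ln T\to\infty$. If $b=D/2$, the last condition can be weakened to $\liminf S/\ln T>0$. Put $\kappa(z)=D/2+zS/\ln T$, and let $\beta:(0,\infty)\to[0,1]$ be nonincreasing. There are $S$-feasible algorithms with
$$R(\kappa(z))\le T^{1-\beta(z)+o(1)}\quad\text{for every }z>0$$
if and only if
$$\int_0^\infty\beta(z)\,dz\le1.$$

**Remark.** The best exponent at a known $z$ is therefore $\min\{1,1/z\}$. This function is not integrable, so no algorithm attains any fixed positive fraction of it for all $z$. Moreover, an algorithm that attains it at one point $z_0\ge1$ has no guarantee of the form $T^{1-c}$, with $c>0$, at any $z>z_0$.

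The fraction that can be retained is as follows.

**Corollary 3 (the price of adaptivity).** Let $T,S\to\infty$ with $S\le T^{1/3}$, and put $N=\min\{S/D,\ln T\}$. Consider the guarantee
$$R(\kappa)\le C\left[\frac{GD^2T}{S}\,e^{-pS/\kappa}+G\kappa\ln T\right]\quad\text{for all }\kappa\in[D,\infty). \tag{4}$$
Fix $\delta\in(0,1)$. For $p=(1-\delta)/\ln N$ and large $T$, some $S$-feasible algorithm satisfies (4) with $C$ depending only on $\delta$. For $p=(1+\delta)/\ln N$, any fixed $C$ and large $T$, none does.

### 3.4 Unknown Horizon

With $T$ known, every budget $s\ln T$ with $s>0$ gives a polynomial improvement over linear regret. This trade-off disappears when $T$ is unknown.

**Theorem 3.** Fix $\kappa\in(D/2,\infty)$. For an algorithm that is not given the horizon, let $R_T$ and $S_T$ be its worst-case regret and movement over $T$ losses from $\mathcal F_\kappa$. If $R_T=o(T)$, then
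$$\liminf_{T\to\infty}\frac{S_T}{\ln T}\ge\kappa-\frac D2.$$
Conversely, OGD started at the origin with step size $\kappa/(Gt)$ has $R_T=O(\log T)$ and $S_T\le(\kappa-b)\ln T+O(1)$.

**Remark.** When $b=D/2$, regret $o(T)$ and regret $O(\log T)$ thus require the same movement to leading order.

## 4 Theoretical Analysis

We prove the statements in the order in which they appeared.

### 4.1 Proof of Lemma 1

Step 4 of Algorithm 1 gives $\mathbf x_t-\mathbf x_{t+1}=(\mathbf m_t+\lambda_t\mathbf x_t/\theta)/A_t$. Since $\|\mathbf x_t\|<\rho=\theta\epsilon D$,
$$\mathbf e_t^\top(\mathbf x_t-\mathbf x_{t+1})\ge\frac{G-\lambda_tD/2-\lambda_t\epsilon D}{A_t}=\frac{\lambda_t(\kappa_t-\kappa_0)}{A_t}.$$
Put $\mathbf w_{T+1}=\mathbf w_T$ and $r_t=\|\mathbf w_t-\mathbf x_t\|$. By the choice of $\mathbf e_t$,
$$r_{t+1}\ge\mathbf e_t^\top(\mathbf w_{t+1}-\mathbf x_{t+1})\ge r_t+\frac{\lambda_t(\kappa_t-\kappa_0)}{A_t}-\|\mathbf w_{t+1}-\mathbf w_t\|.$$
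Sum over $t\le T$, and use $r_1\ge0$ and $r_{T+1}\le D/2+\rho\le D$. ∎

### 4.2 Proof of Lemma 2

For $t\le n$ we have $\|\mathbf x_t\|<\rho$. Convexity and $D/2+\rho\le\kappa_t$ give
$$f_t(\mathbf w_t)-f_t(\mathbf x_t)\ge(\lambda_t\mathbf x_t+\mathbf m_t)^\top(\mathbf w_t-\mathbf x_t)\ge\bigl(G-\lambda_t(D/2+\rho)\bigr)\|\mathbf w_t-\mathbf x_t\|\ge0. \tag{5}$$

Let $\mathbf M_t=\sum_{j\le t}\mathbf m_j$ and $Q_t(\mathbf w)=\frac{A_t}2\|\mathbf w\|^2+\mathbf M_t^\top\mathbf w$. By induction $\mathbf M_t=-A_t\mathbf x_{t+1}$, so $\mathbf x_{t+1}$ minimizes $Q_t$ over $\mathbb R^d$. As $Q_0(\mathbf x_1)=0$,
$$\sum_{t=1}^n\bigl[Q_t(\mathbf x_t)-Q_{t-1}(\mathbf x_t)\bigr]=Q_n(\mathbf x_n)+\sum_{t=1}^{n-1}\bigl[Q_t(\mathbf x_t)-Q_t(\mathbf x_{t+1})\bigr]\ge Q_n(\mathbf x_n).$$
We also have $f_t=Q_t-Q_{t-1}-\frac\epsilon2(A_t-A_{t-1})\|\cdot\|^2$. Together with (5), this yields
$$\sum_{t=1}^nf_t(\mathbf w_t)\ge Q_n(\mathbf x_n)-\frac\epsilon2A_n\rho^2. \tag{6}$$

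Choose $\mathbf y$ on the segment from $\mathbf x_n$ to $\mathbf x_{n+1}$ with $\|\mathbf y\|=\rho$. Since $Q_n$ is convex and minimized at $\mathbf x_{n+1}$, we have $Q_n(\mathbf x_n)\ge Q_n(\mathbf y)$. Since $\mathbf x_n^\top\mathbf y<\rho^2=\mathbf y^\top\mathbf y$, we have $\mathbf x_{n+1}^\top\mathbf y\ge\rho^2$, that is, $-\mathbf M_n^\top\mathbf y\ge A_n\rho^2$.

The comparator $\mathbf u=\mathbf y/\theta$ has norm $\epsilon D$, so it lies in $\mathcal D$. From (6) and $\sum_{t\le n}\lambda_t\le\theta A_n$,
$$\sum_{t=1}^nf_t(\mathbf w_t)\ge\frac{\theta A_n\rho^2}2+\mathbf M_n^\top\mathbf y,\qquad \sum_{t=1}^nf_t(\mathbf u)\le\frac{A_n\rho^2}{2\theta}+\frac{\mathbf M_n^\top\mathbf y}\theta.$$
The regret against $\mathbf u$ is therefore at least
$$\frac{A_n\rho^2}2\left(\theta-\frac1\theta\right)+\left(\frac1\theta-1\right)A_n\rho^2=\frac{\epsilon^2A_n\rho^2}{2\theta}=\frac{\theta\epsilon^4D^2A_n}2\ge\frac{\epsilon^4D^2A_n}4.$$

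In all later rounds, play $\frac{\lambda_n}2\|\mathbf w-\mathbf u\|^2$. This loss has gradient norm at most $\lambda_n\kappa_0\le G$, and it cannot reduce the regret against $\mathbf u$. Because $\kappa_t$ is nondecreasing, the whole sequence lies in $\mathcal F_{\kappa_n}$. ∎

### 4.3 Proof of Theorem 1

Define $h(\kappa)=4\bar R(\kappa)/(\epsilon^4D^2)$. This function is finite and nondecreasing, and $h\ge64G/D$. Fix a grid $\kappa_0=k_0<k_1<\dots<k_J$, and run Algorithm 1 with
$$A_0=h(k_0),\qquad \kappa_t=\max\{k_i:h(k_i)\le A_{t-1}\}.$$
The sequence $\kappa_t$ is nondecreasing. By Lemma 2, an escape in a round $n\le T$ would give
$$R(\kappa_n)\ge\frac{\epsilon^4D^2A_n}4>\frac{\epsilon^4D^2h(\kappa_n)}4=\bar R(\kappa_n),$$
which is impossible. Hence Lemma 1 applies:
$$\sum_{t=1}^T\frac{\lambda_t(\kappa_t-\kappa_0)}{A_t}\le S+D. \tag{7}$$

Each numerator in (7) equals $G-\lambda_t\kappa_0$ and lies in $[0,G]$. Since $A_t\le A_T$, $\sum_t\lambda_t\le A_T$ and $\kappa_0\le D$, the left side is at least $GT/A_T-D$. Thus
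$$A_T\ge\frac{GT}{S+2D}. \tag{8}$$
Next, replacing $A_t$ by $A_{t-1}$ in (7) increases the sum by at most $G\sum_t(A_{t-1}^{-1}-A_t^{-1})\le G/A_0\le D$. As $\theta\ln(A_t/A_{t-1})\le\lambda_t/A_{t-1}$, we obtain
$$\theta\sum_{t=1}^T(\kappa_t-\kappa_0)\ln\frac{A_t}{A_{t-1}}\le S+2D. \tag{9}$$

By monotonicity of $h$,
$$\kappa_t-\kappa_0=\sum_{i=1}^J(k_i-k_{i-1})\,\mathbf 1\{A_{t-1}\ge h(k_i)\}.$$
We claim that, for each $i$,
$$\sum_{t\le T:\ A_{t-1}\ge h(k_i)}\ln\frac{A_t}{A_{t-1}}\ \ge\ \ln_+\frac{4A_T}{5h(k_i)}. \tag{10}$$
This is trivial if $A_T<h(k_i)$. Otherwise, let $j\ge0$ be the first index with $A_j\ge h(k_i)$, so that the sum equals $\ln(A_T/A_j)\ge0$. We have $A_0\le h(k_i)$, and each increment of $A_t$ is at most $4G/D\le h(k_i)/4$. Hence $A_j\le\frac54h(k_i)$, which proves (10).

Combining (8), (9) and (10) gives
$$\sum_{i=1}^J(k_i-k_{i-1})\ln_+\!\left(\frac{\epsilon^4GD^2T}{5(S+2D)\bar R(k_i)}\right)\le\frac{S+2D}{\theta}.$$
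The integrand in the theorem is nonnegative and nonincreasing, so its integral is the supremum of these sums over all grids. ∎

### 4.4 Proof of Theorem 2

Write $\mathbf g_t=\nabla f_t(\mathbf w_t)$. The integrand in (3) is $\ln(B/\alpha(\kappa))$. The integral is finite, so $\alpha(\kappa)\to B$ as $\kappa\to\infty$, and $\alpha(\infty)=B$.

**Switching cost.** Projection is nonexpansive, so it suffices to prove
$$\sum_{t=1}^T\frac{\|\mathbf g_t\|}{A_t}\le S. \tag{11}$$
The rounds with $A_t\ge B$ contribute at most $GT/B=\epsilon S$. The others form an initial segment $1,\dots,n$, which we may assume is nonempty. On this segment $\kappa_t<\infty$.

The intervals $I_t=[A_t-\lambda_t,A_t]$ have disjoint interiors, and $\lambda_t/A_t\le\int_{I_t}da/a$. If $t\le n$ and $\kappa_t>\kappa$, then $I_t\subseteq[\alpha(\kappa),B]$. Therefore
$$\sum_{t=1}^n\frac{\lambda_t(\kappa_t-b)}{A_t}=\int_b^\infty\sum_{t\le n:\ \kappa_t>\kappa}\frac{\lambda_t}{A_t}\,d\kappa\le\int_b^\infty\ln\frac B{\alpha(\kappa)}\,d\kappa\le(1-\epsilon)S-b. \tag{12}$$
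When $b=0$, this proves (11), because $\lambda_t\kappa_t=G$.

Now let $b=D/2$ and $v_t=\kappa_t-b$. We first check that
$$\|\nabla f_t(\mathbf w)-\lambda_t\mathbf w\|\le G-\lambda_tD/2=\lambda_tv_t\qquad(\mathbf w\in\mathcal D). \tag{13}$$
If $d=1$, the function $f_t'(w)-\lambda_tw$ is nondecreasing. It is at most $G-\lambda_tD/2$ at $D/2$ and at least $-G+\lambda_tD/2$ at $-D/2$. For an isotropic loss, (13) follows from $a\ge\lambda_t$ and $\|\mathbf m\|+aD/2\le G$.

Squaring (13) gives $\|\mathbf g_t\|^2\le\lambda_t^2v_t^2+2\lambda_t\mathbf g_t^\top\mathbf w_t$, and so
$$\|\mathbf g_t\|\le\frac{\|\mathbf g_t\|^2+\lambda_t^2v_t^2}{2\lambda_tv_t}\le\lambda_tv_t+\frac{\mathbf g_t^\top\mathbf w_t}{v_t}.$$
Using $\|\mathbf w_{t+1}\|^2\le\|\mathbf w_t-\mathbf g_t/A_t\|^2$, we get
$$\frac{\|\mathbf g_t\|}{A_t}\le\frac{\lambda_tv_t}{A_t}+\frac{\|\mathbf w_t\|^2-\|\mathbf w_{t+1}\|^2}{2v_t}+\frac{G^2}{2v_tA_t^2}. \tag{14}$$
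Sum over $t\le n$. The first terms are bounded by (12). The second terms have a nonpositive sum, since $\mathbf w_1=\mathbf 0$ and $v_t$ is nondecreasing. For the third terms, $\kappa_t/v_t\le1/\epsilon$ gives $G^2/v_t\le G\lambda_t/\epsilon$. Also $\alpha(0)\le A_1<B$, so $\alpha(0)=U(0)/D^2\ge G/(\epsilon D)$. Their sum is thus at most
$$\frac G{2\epsilon}\sum_{t\le n}\frac{\lambda_t}{A_t^2}\le\frac G{2\epsilon}\int_{\alpha(0)}^\infty\frac{da}{a^2}\le\frac D2=b.$$
This proves (11) in both cases.

**Regret.** If $f_t$ is $\mu_t$-strongly convex, then for every $\mathbf u\in\mathcal D$,
$$f_t(\mathbf w_t)-f_t(\mathbf u)\le\frac{A_t-\mu_t}2\|\mathbf w_t-\mathbf u\|^2-\frac{A_t}2\|\mathbf w_{t+1}-\mathbf u\|^2+\frac{\|\mathbf g_t\|^2}{2A_t}.$$
Summing, as in Hazan et al. (2007), bounds the regret by
$$\frac{D^2}2\left[A_0+\sum_{t=1}^T(A_t-A_{t-1}-\mu_t)_+\right]+\sum_{t=1}^T\frac{\|\mathbf g_t\|^2}{2A_t}. \tag{15}$$
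On a sequence from $\mathcal F_\kappa$ with $\kappa\ge\kappa_0$, we have $\kappa_t\le\kappa$. Take $\mu_t=\lambda_t$. The bracket equals $A_T-\sum_t\lambda_t$, which is at most $\alpha(\kappa)$ by induction on Step 3. The last sum is at most $GS/2$ by (11). It is also at most $G\kappa(1+\ln T)/2$, because $A_t\ge Gt/\kappa$.

**Fixed step sizes.** Suppose (3) holds with $0$ in place of $b$. Use the step sizes $1/A_t$ defined by
$$A_0=\alpha(D),\qquad \kappa_t=\sup\{\kappa\ge D:\alpha(\kappa)\le A_{t-1}\},\qquad \lambda_t=G/\kappa_t,\qquad A_t=A_{t-1}+\lambda_t.$$
They do not depend on the losses. As before, $A_t<B$ implies $\kappa_t<\infty$, and $\kappa<\kappa_t$ implies $\alpha(\kappa)\le A_t-\lambda_t$. So (12) and (11) hold unchanged.

On $\mathcal F_\kappa$ with $\kappa\ge D$, apply (15) with $\mu_t=G/\kappa$. Only rounds with $\kappa_t<\kappa$ contribute to the sum in the bracket. They form an initial segment on which $A_{t-1}<\alpha(\kappa)$. Since $\lambda_t\le G/D$, the bracket is at most $\alpha(\kappa)+G/D$. ∎

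### 4.5 Proof of Corollary 1

Let $S_0$ be a sufficiently large constant. For $S\ge S_0$, take $\epsilon=D/S$, so that $\epsilon\le1/2$ and $\kappa_0<\kappa$.

The integrand in Theorem 1 is nonincreasing. Restricting the integral to $[\kappa_0,\kappa]$ gives
$$\bar R(\kappa)\ge\frac{\epsilon^4GD^2T}{5(S+2D)}\exp\left(-\frac{S+2D}{(1-\epsilon)(\kappa-D/2-\epsilon D)}\right).$$
The fraction inside the exponential is $S/(\kappa-D/2)+O(1)$, which proves the lower bound.

For the upper bound, let $U=\max\{GS,\ GDTe^{-(S-2D)/(\kappa-b)}\}$ on $[0,\kappa]$, and $U=\infty$ beyond $\kappa$. Then $U\ge2Gb/\epsilon$, and the integral in (3) is at most $S-2D\le(1-\epsilon)S-b$. Theorem 2 gives
$$R(\kappa)\le GDTe^{-(S-2D)/(\kappa-b)}+GS.$$
If $S$ exceeds $\max\{S_0,\kappa\ln T\}$, we use that smaller budget instead and obtain regret $O(\ln T)$.

For $S<S_0$, the lower bound follows from monotonicity in $S$, and the upper bound from $\bar R\le GDT$. ∎

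### 4.6 Proof of Corollary 2

Take $\epsilon=1/\ln T$ throughout.

For necessity, substitute $\kappa=\kappa(z)$ in Theorem 1:
$$\int_{D/S}^\infty\frac1{\ln T}\ln_+\!\left(\frac{\epsilon^4GD^2T}{5(S+2D)\bar R(\kappa(z))}\right)dz\le\frac{S+2D}{(1-\epsilon)S}=1+o(1).$$
For each $z>0$, the integrand has lower limit at least $\beta(z)$. Fatou's lemma gives $\int\beta\le1$.

For sufficiency, put $\eta=\epsilon+\bigl(b+(D/2-b)\ln T\bigr)/S$, which tends to zero by assumption. Extend $\beta$ by $\beta(z)=1$ for $z\le0$. Define $U(\infty)=\infty$ and
$$U(\kappa(z))=\max\left\{\frac{GD}\epsilon,\ \frac{GD^2}{\epsilon S}\,T^{1-(1-\eta)\beta(z)}\right\}.$$
The integral in (3) is at most $(D/2-b)\ln T+(1-\eta)S=(1-\epsilon)S-b$. For fixed $z>0$ we eventually have $\kappa(z)\ge\kappa_0$, so Theorem 2 gives
$$R(\kappa(z))\le \tfrac12U(\kappa(z))+\tfrac12GS\le T^{1-\beta(z)+o(1)}. \qquad ∎$$

### 4.7 Proof of Corollary 3

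In both parts, $N\to\infty$ and $p\to0$.

Let $p=(1-\delta)/\ln N$ and $\epsilon=\delta/2$. Put $U=\infty$ for $\kappa>S$, and
$$U(\kappa)=\max\left\{\frac{GD}\epsilon,\ \frac{GD^2T}{\epsilon S}\,e^{-pS/\max\{\kappa,D\}}\right\}\qquad(\kappa\le S).$$
For large $T$, the integral in (3) is at most
$$\int_0^S\min\{N,pS/\kappa\}\,d\kappa=pS\bigl(1+\ln(N/p)\bigr)=(1-\delta+o(1))S,$$
so (3) holds. Theorem 2 then gives (4). For $\kappa>S$ we use $e^{-pS/\kappa}\ge1/e$.

Now let $p=(1+\delta)/\ln N$, and suppose (4) holds for arbitrarily large $T$, with $C\ge1$ fixed. Fix $\epsilon\in(0,1/2]$ with $(1-\epsilon)(1+\delta)>1$. For $\kappa\in[4S/N,pS]$ and large $T$, we have $\kappa\ge\kappa_0$ and $pS/\kappa\le\frac14\ln T$. The first term in the bracket of (4) is then at least $GD^2T^{5/12}$, so it dominates both $G\kappa\ln T$ and $GD$.

On this range, the integrand in Theorem 1 is therefore at least $pS/\kappa-C'$, where $C'=\ln(20C/\epsilon^4)$. The integral is at least
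$$pS\bigl(\ln(pN/4)-C'\bigr)=(1+\delta-o(1))S,$$
which contradicts Theorem 1. ∎

### 4.8 Proof of Theorem 3

Fix $\epsilon\in(0,1/2]$ with $\kappa_0<\kappa$, and let $\lambda=G/\kappa$. Since $R_n=o(n)$, we can choose $A_0>0$ such that
$$R_n<\epsilon^4D^2(A_0+\lambda n)/4\qquad\text{for all }n\ge1.$$
Run Algorithm 1 with $\kappa_t=\kappa$ for all $t\ge1$. By Lemma 2, no escape ever occurs. Lemma 1 gives
$$S_T\ge\sum_{t=1}^T\frac{\lambda(\kappa-\kappa_0)}{A_0+\lambda t/\theta}-D=\theta(\kappa-\kappa_0)\ln T-O(1).$$
Divide by $\ln T$, let $T\to\infty$, and then let $\epsilon\to0$.

For the converse, take $A_t=\lambda t$. The regret bound is (15) with $\mu_t=\lambda$. If $b=0$, the movement is at most $\sum_t\kappa/t$. If $b=D/2$, summing (14) with $\lambda_t=\lambda$ and $v_t=\kappa-b$ bounds it by $(\kappa-b)\ln T+O(1)$. ∎

## 5 Conclusion and Future Work

Under a continuous switching constraint, the exponential gains available at different curvatures all draw on one budget, and the area law describes how that budget can be divided. It determines the jointly attainable polynomial rates and the price of not knowing $\lambda$. The same adversary shows that a player who does not know $T$ needs logarithmic movement for any sublinear regret.

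Two gaps remain when $\lambda$ is fixed and known. For general losses in $d\ge2$, we place the optimal exponent between $S/\kappa$ and $S/(\kappa-D/2)$ but do not identify it. Where the exponent is exact, our bounds still differ by a factor polynomial in $S$. It would also be interesting to find the corresponding frontier for exp-concave losses.
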